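# The Exact Price of Unknown Weights in Training-Free Neural Architecture Search with Gaussian Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free *neural architecture search* (NAS) ranks architectures by cheap metrics. Since no metric is reliable on every task, recent methods use a few trainings to choose a linear combination of several metrics. We determine the worst-case cost of not knowing the weights, for jointly Gaussian metrics and otherwise arbitrary true performance.

Suppose that some combination has, at every depth and up to a logarithmic factor, the precision of a Gaussian predictor with correlation $r\in(0,1)$. With known weights, $p^{-\frac{1-r}{1+r}-o(1)}$ trainings find an architecture in the top fraction $p$. With unknown weights, the optimal number is
$$p^{-\kappa+o(1)},\qquad \kappa=\min\Big\{1,\ (1+2r)^2\,\frac{1-r}{1+r}\Big\}.$$
This holds for a sufficiently large polynomial pool of $N$ independent candidates and for $M$ metrics with $\log N\ll M\le p^{-o(1)}$. Thus a polynomial improvement on random search can be guaranteed exactly when $r>1/\sqrt2$. We obtain the exponent for every power-law overlap between the two rankings, and the threshold is always the same. The main tool is a dimension-free covering theorem for Gaussian halfspaces. Our bounds count trainings; the other computations are exponential in $M$.

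## 1 Introduction

Training-free metrics score a neural network at initialization, at negligible cost compared with training it (Mellor et al., 2021; Abdelfattah et al., 2021). Their quality varies between tasks. He et al. (2024) therefore proposed RoBoT, which spends part of a training budget on choosing a linear combination of metrics and the rest on the architectures that this combination ranks highest. They measure the *estimation gap* of a combination by Precision@$k$, the fraction of its top $k$ architectures that belong to the true top $k$.

The premise is that the existence of a good combination makes search cheap, even if its weights are unknown. We determine how far this is true for Gaussian metrics. We work in the regime of imperfect correlation. There precision decays polynomially as one approaches the top, so almost all of the best architectures may lie outside the shortlist of the best combination.

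We give a search algorithm (Section 4) and prove that its exponent is optimal among all adaptive algorithms (Section 5). With many metrics, unknown weights raise the cost of greedy search to the power $(1+2r)^2$, until that cost reaches the cost of random search. The power tends to nine as $r\to1$. Even if the combination matches a Gaussian predictor at *all pairs* of depths, up to a logarithmic factor, the optimal exponent is $\min\{1,(1-r^2)/r^2\}$. With known weights, that stronger assumption gives exponent zero.

The main difficulty is geometric. Many weight vectors can explain the good architectures seen so far, and the search must cover nearly all of the shortlist of each one. We show that a single soft maximum of linear combinations does this at the optimal cost, in any dimension (Theorem 1).

## 2 Related Work

**Hybrid NAS.** Shu et al. (2022) and He et al. (2024) combine training-free metrics with a limited number of trainings. The rank bound of He et al. uses partial monitoring. Its error term contains an alignment constant of the search space, which is not estimated, and it has no accompanying lower bound. Recent methods select or refine metrics empirically (Touayouch et al., 2026; Yang et al., 2026). Touayouch et al. observe that a metric with high global rank correlation can be uninformative at the top. Our hard tasks contain such a metric.

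**Searching for rare items.** Repeatedly refitting a sampling region to the best samples is the idea behind the cross-entropy method (Rubinstein, 1999) and subset simulation (Au & Beck, 2001), and our outer loop follows it. Hashimoto et al. (2018) analyze such a scheme when a classifier can learn the level sets of the objective. Kane et al. (2017) learn halfspaces with comparisons, and Diakonikolas et al. (2024) show that label queries in a pool help little for rare Gaussian halfspaces. Our true level sets need not be close to halfspaces. The situation is closer to list-decodable estimation (Diakonikolas et al., 2018), where the error radius is determined up to a constant factor. Here such a factor would change the exponent.

**Coverings and information inequalities.** Overlapping caps are classically handled by economic cap coverings (Bárány & Larman, 1988), extended to log-concave measures by Pafis (2026). The constants there depend on the dimension. We instead combine results of Talagrand (1996), Guo et al. (2005) and Borell (1982). Transport inequalities and reverse hypercontractivity were used for converse theorems in information theory by Polyanskiy & Wu (2016) and Liu et al. (2020). To our knowledge, the covering theorem and the search exponents below are new.

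## 3 Observations and Motivations

**Setting.** A random architecture has a vector $X\in\mathbb R^M$ of training-free metrics and a true performance $F$, where larger is better. We assume that $X$ has the standard Gaussian law $\gamma$. Any known nondegenerate Gaussian law reduces to this by whitening.

A *task* is any joint law of $(X,F)$ with this marginal and with $F$ atomless. The *quantile* $U$ of an architecture is the probability that an independent architecture is better, so $U$ is uniform on $(0,1)$.

An algorithm receives the metrics of $N$ independent architectures, called the *pool*. Training an architecture reveals its $F$. The algorithm trains adaptively and returns one of the trained architectures. Its goal is $U\le p$.

**The estimation gap.** For a unit vector $w$, let $H_w(s)$ be the halfspace $\{x:\langle w,x\rangle\ge z(s)\}$ of Gaussian measure $s$. Fix $c>0$, $\eta>0$ and $\nu\ge\max\{1,\eta\}$. A task has **quality $(\eta,\nu)$** if some unit vector $w$ satisfies
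$$\mathbb P\big[X\in H_w(s^\eta),\ U\le s\big]\ \ge\ \frac{c\,s^\nu}{\log(e/s)}\qquad\text{for all }s\in(0,1).\tag{1}$$
For $\eta=1$, the left side divided by $s$ is the population version of Precision@$k$ at depth $s=k/N$. Other values of $\eta$ compare lists of different lengths.

Define $\alpha,\theta\in[0,\pi/2)$ and the *effective correlation* $r$ by
$$\cos^2\alpha=\eta/\nu,\qquad \cos^2\theta=1/\nu,\qquad r=\cos(\alpha+\theta).$$
If $(\langle w,X\rangle,F)$ is bivariate normal with correlation $r\ge0$, the probability in (1) is $s^{\nu+o(1)}$. Such exponents are standard measures of tail dependence (Ledford & Tawn, 1996; Wadsworth & Tawn, 2013). We use this fact only to interpret $r$. A task has the **full profile of correlation $r$** if one $w$ satisfies (1) for every $(\eta,\nu)$ with effective correlation $r$.

Greedy search gives the following benchmark, proved in Appendix A.1.

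**Proposition 1.** *Suppose that $w$ in (1) is known, or that $M=o(\log(1/p))$. As $p\to0$, a pool of size $p^{-\nu-o(1)}$ and an expected $p^{-(\nu-\eta)-o(1)}$ trainings suffice to find $U\le p$ with probability tending to one.*

The proof covers the shortlists of all possible weights at once. With many metrics these shortlists fill almost the whole space. This leaves two questions.

**RQ1:** *Can one metric cover the shortlists of all the weights that agree with the observations, while keeping its own shortlist small?*

**RQ2:** *How many trainings are necessary and sufficient for a given estimation gap?*

## 4 Our Methodology

### 4.1 A Robust Metric

Let $W$ be a finite nonempty set of unit vectors. For a distribution $\mu$ on $W$, write
$$I_\mu(S)=I\big(w;\sqrt S\,w+Z\big),\qquad w\sim\mu,\ Z\sim\gamma\text{ independent},$$
for the mutual information at signal-to-noise ratio $S$.

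In this subsection, $R>0$ and $\alpha,\theta>0$ are free parameters with $\alpha+\theta\le\pi/4$. Put
$$\phi=\theta+\alpha,\qquad \psi=\theta+2\alpha,\qquad \lambda=\frac{R\cos\psi}{\cos\phi},\qquad S=\frac{R^2\sin2\psi}{\sin2\phi}.$$
Let $\mu$ maximize $I_\mu(S)$. The robust metric and its shortlist are
$$\mathcal M(x)=\log\sum_{w\in W}\mu(w)\,e^{\lambda\langle w,x\rangle-\lambda^2/2},\qquad C(W;R,\alpha,\theta)=\Big\{x:\mathcal M(x)\ge\tfrac12R^2\cos^2\psi\Big\}.$$
Since $\int e^{\mathcal M}d\gamma=1$, Markov's inequality gives, for every $W$,
$$\gamma\big(C(W;R,\alpha,\theta)\big)\le e^{-R^2\cos^2(\theta+2\alpha)/2}.\tag{2}$$

The next theorem answers RQ1. In the application, $g(x)$ is the probability that an architecture with metrics $x$ is among the best in the current search region.

**Theorem 1 (Dimension-free covering).** *Let $R,\alpha,\theta>0$ with $\alpha+\theta\le\pi/4$, and let $K_w=\{x:\langle w,x\rangle\ge R\cos\alpha\}$. Suppose that a measurable $g:\mathbb R^M\to[0,1]$ satisfies*
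$$\int g\,d\gamma\le e^{-R^2\cos^2\theta/2},\qquad \int_{K_w}g\,d\gamma\ge e^{-R^2/2}\quad\text{for all }w\in W.$$
*Then $C=C(W;R,\alpha,\theta)$ satisfies*
$$\gamma(K_w\setminus C)\le e^{-R^2/2}\qquad\text{for all }w\in W.$$

The proof is in Appendix A.2. To see where the angle $\theta+2\alpha$ comes from, let $g$ be the indicator of a halfspace with normal $e_1$. An overlap of measure about $e^{-R^2/2}$ can lie at angle $\theta$ from $e_1$. The vector $w$ can lie a further angle $\alpha$ away, and an equally large part of $K_w$ lies another $\alpha$ beyond it. The theorem says that no other $g$ is worse on the exponential scale.

### 4.2 Alternating Exploration and Exploitation

The algorithm uses a *design* $(\bar\nu,\bar\alpha,\bar\theta)$ with $\bar\nu>1$, $\bar\alpha,\bar\theta>0$ and $\bar\alpha+\bar\theta\le\pi/4$. The design is *admissible* for $(\eta,\nu)$ if
$$\bar\nu>\nu,\qquad \bar\nu\cos^2\bar\alpha<\eta,\qquad \bar\nu\cos^2\bar\theta<1.\tag{3}$$

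Let $\mathcal W$ be a $p^{\bar\nu}$-net of the unit sphere with at most $(3p^{-\bar\nu})^M$ elements. Set
$$\bar\kappa=\bar\nu\sin^2(\bar\theta+2\bar\alpha),\quad J=1+\log_2\frac1p,\quad B=3\log\frac{J(|\mathcal W|+4)}p,\quad V=2^{\bar\nu+1}Bp^{-\bar\kappa}.$$

**Algorithm 1: Soft-maximum search**

1. Set $C=\mathbb R^M$. Let $s$ be the largest number $2^jp$, with integer $j\ge0$, that is at most $p^{\bar\kappa/\bar\nu}$.
2. While $s\ge p$:
   - Set $m=s^{\bar\nu}$, $n=\lceil B/m\rceil$ and $R=\sqrt{2\log(1/m)}$. Write $K_w(s)=\{x:\langle w,x\rangle\ge R\cos\bar\alpha\}$.
   - Take the next $n$ architectures of the pool. If more than $2V$ lie in $C$, go to step 3. Otherwise train those in $C$.
   - Call the best $\lfloor2sn\rfloor$ of these *elite*, or all of them if there are fewer.
   - Let $W$ consist of the $w\in\mathcal W$ for which $K_w(s)$ contains at least $2mn$ elite architectures. If $W$ is empty, go to step 3.
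   - Replace $C$ by $C(W;R,\bar\alpha,\bar\theta)$ and $s$ by $s/2$.
3. Return the best trained architecture.

The algorithm uses true performances only through comparisons.

## 5 Discussion and Theoretical Analyses

### 5.1 Optimal Search Performance

For the angles $\alpha,\theta$ of a quality $(\eta,\nu)$, define
$$\kappa=\begin{cases}\dfrac{\sin^2(\theta+2\alpha)}{\cos^2\theta}&\text{if }\alpha+\theta<\pi/4,\\[2mm]1&\text{otherwise.}\end{cases}\tag{4}$$
In the first case $\theta+2\alpha<\pi/2-\theta$. Hence $\kappa<1$ exactly when $r>1/\sqrt2$.

**Theorem 2 (Upper bound).** *Fix $\eta,\nu,c$ and $\varepsilon>0$. For all sufficiently small $p$, all $M$, and all $N\ge Mp^{-\nu-\varepsilon}$, there is an algorithm that uses at most $Mp^{-\kappa-\varepsilon}$ trainings and, on every task of quality $(\eta,\nu)$, returns $U\le p$ with probability at least $1-p$.*

**Theorem 3 (Lower bound).** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $c\le4^{-\nu}/(51\nu)$, $p\le1/4$ and $M\ge C_\varepsilon\log(N/p)$. For every randomized algorithm using at most $T$ trainings, there is a task of quality $(\eta,\nu)$ on which*
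$$\mathbb P[\text{the output has }U\le p]\le p+2Tp^{\kappa-\varepsilon}.$$
*If $\alpha=0$, the task can be chosen to have the full profile of correlation $\cos\theta$.*

These theorems answer RQ2. They also determine the best expected quantile for a given budget, which is the analogue of the expected ranking studied by He et al. (2024).

**Corollary 1.** *Fix a quality with $\kappa>0$, and fix $c\le4^{-\nu}/(51\nu)$. Let $T\to\infty$ with $N\ge T^{\nu/\kappa}$, $M=T^{o(1)}$ and $M/\log N\to\infty$. The minimax expected quantile after $T$ trainings is*
$$T^{-1/\kappa+o(1)}.$$
*One algorithm attains this without knowing $\eta$, $\nu$ or $c$.*

The proofs are in Appendices A.3–A.5.

### 5.2 Discussion

**Influence of the estimation gap.** For Precision@$k$ we have $\eta=1$, so $\alpha=\theta$ and $r=\cos2\theta$. The exponent of Proposition 1 is $\tan^2\theta=(1-r)/(1+r)$. Since $\sin3\theta=(1+2r)\sin\theta$, formula (4) becomes
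$$\kappa=\min\Big\{1,\ (1+2r)^2\frac{1-r}{1+r}\Big\}\qquad(0\le r\le1).$$

For the full profile, take $\alpha=0$ and $\eta=\nu=1/r^2$. The exponent of Proposition 1 is then zero, while Theorems 2 and 3 give $\min\{1,(1-r^2)/r^2\}$. The table lists these exponents of $1/p$.

| $r$ | Precision, known weights | Precision, unknown weights | Full profile, unknown weights |
|---|---|---|---|
| 0.95 | 0.026 | 0.216 | 0.108 |
| 0.90 | 0.053 | 0.413 | 0.235 |
| 0.80 | 0.111 | 0.751 | 0.563 |
| $1/\sqrt2$ | 0.172 | 1 | 1 |
| 0.50 | 0.333 | 1 | 1 |

**Influence of $M$.** Adding metrics can only improve the best combination, but it can raise the worst-case cost of search. For $M=o(\log(1/p))$, Proposition 1 attains the known-weight exponent. For $M\gg\log(N/p)$, no exponent below $\kappa$ is possible. We do not determine the exponent between these regimes.

**Influence of the range of depths.** An assumption at the target depth alone is not enough. Let $F=\mathbf 1\{X\in H_w(p)\}+\xi$, with $w$ uniform on the sphere and $\xi$ independent and uniform on $(0,1)$. The precision at depth $p$ is one. Yet the argument of Appendix A.4, with reference answers $\xi_i$, shows that $p^{-1+o(1)}$ trainings are needed when $M\gg\log(N/p)$.

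## 6 Conclusion

For many Gaussian metrics, the estimation gap of the best linear combination determines the worst-case search exponent through (4). A soft maximum of linear combinations attains it, and the exponent beats random search exactly when the effective correlation exceeds $1/\sqrt2$. The results are asymptotic, and particular tasks can be much easier. Efficient computation of the robust metric and the exponents for non-Gaussian metrics remain open.

## Appendix A: Proofs

Write $D$ for relative entropy and $\bar\Phi$ for the standard normal upper tail. We use the standard bounds
$$\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le\bar\Phi(t)\le e^{-t^2/2}\qquad(t\ge0).\tag{5}$$
They imply $z(s)\le\sqrt{2\log(1/s)}$, with ratio tending to one as $s\to0$.

### A.1 Proof of Proposition 1

Let $t=z(p^\eta)$. If $w$ is known, take $C=H_w(p^\eta)$. Otherwise take $C=\{x:|x|\ge t\}$, which contains every $H_w(p^\eta)$. In the second case, for each $\varepsilon\in(0,1)$,
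$$\gamma(C)\le e^{-(1-\varepsilon)t^2/2}\,\mathbb E\,e^{(1-\varepsilon)|X|^2/2}=\varepsilon^{-M/2}e^{-(1-\varepsilon)t^2/2}.$$
Thus $\gamma(C)\le p^{\eta-o(1)}$ in both cases.

Scan $n=\lceil p^{-\nu}\log^3(1/p)\rceil$ architectures and train those in $C$. The expected cost is $n\gamma(C)$. By (1), the failure probability is at most $\exp(-ncp^\nu/\log(e/p))\to0$. ∎

### A.2 Proof of Theorem 1

We use four published facts, all valid in every dimension.

**(F1) Transport** (Talagrand, 1996). Any law $P$ has a coupling $(X,G)$ with $\mathcal N(b,I)$ such that $\mathbb E|X-G|^2\le2D(P\|\mathcal N(b,I))$.

**(F2) Concavity** (Guo et al., 2005). The derivative of $I_\mu(S)$ is half the minimum mean-square error, which is nonincreasing in $S$. Since $I_\mu(0)=0$, the ratio $I_\mu(S)/S$ is nonincreasing.

**(F3) Capacity** (Kemperman, 1974). Suppose that $\mu$ maximizes the mutual information of a channel $w\mapsto P_w$ with finitely many inputs. Then, for every input $w$, $D(P_w\|\sum_{w'}\mu(w')P_{w'})$ is at most this maximum.

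**(F4) Reverse hypercontractivity** (Borell, 1982). Let $a>1$ and $Y\sim\mathcal N(b,I/a)$. Let $Y'$ be $Y$ plus independent $\mathcal N(0,(1-1/a)I)$ noise. For positive $h$ with $h(Y)$ and $\log h(Y)$ integrable,
$$\Big(\mathbb E\big[\mathbb E[h(Y)\mid Y']^{\,1-a}\big]\Big)^{1/(1-a)}\ge\exp\mathbb E\log h(Y).$$
This is the case of exponents $0$ and $1-a$, with squared correlation $1/a$.

Keep the notation of Section 4.1, and note that $0<\theta<\phi<\psi<\pi/2$. Put $t=R\cos\alpha$ and $\lambda_0=R\cos\theta/\cos\phi$. Since $\theta=\phi-\alpha$ and $\psi=\phi+\alpha$,
$$\lambda_0=t+R\sin\alpha\tan\phi,\qquad\lambda=t-R\sin\alpha\tan\phi.$$
Both numbers are positive. For either choice $\ell\in\{\lambda_0,\lambda\}$,
$$\frac{R^2}2-\ell t+\frac{\ell^2}2=\frac{R^2-t^2}{2}+\frac{(\ell-t)^2}{2}=\frac{R^2\sin^2\alpha}{2\cos^2\phi}=:\Delta.\tag{6}$$

**Step 1: a common overlap bounds the information in a noisy channel.** Let $m_w=\int_{K_w}g\,d\gamma$, and let $L_w$ be the law with density $g\mathbf 1_{K_w}/m_w$ relative to $\gamma$. In this step, draw $w\sim\mu$ and then $X\sim L_w$.

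Mutual information is at most the average relative entropy to any fixed law. Using the law proportional to $g\,d\gamma$, we obtain
$$I(w;X)\le\max_{w\in W}\log\frac{\int g\,d\gamma}{m_w}\le\frac{R^2}2\sin^2\theta.$$
Since $g\le1$ and $\langle w,X\rangle\ge t$, equation (6) also gives
$$D\big(L_w\|\mathcal N(\lambda_0w,I)\big)\le\log\frac1{m_w}-\lambda_0t+\frac{\lambda_0^2}2\le\Delta.$$
By (F1), conditionally on $w$, we can couple $X$ with $G\sim\mathcal N(\lambda_0w,I)$ so that $\mathbb E|X-G|^2\le2\Delta$.

Let $Y=G+\sigma Z$, where $Z\sim\gamma$ is independent of $(w,X,G)$. Then
$$I(w;Y\mid X)\le I(w,G;Y\mid X)\le\mathbb E\,D\big(\mathcal N(G,\sigma^2I)\,\|\,\mathcal N(X,\sigma^2I)\big)\le\frac\Delta{\sigma^2}.$$
Given $w$, the law of $Y$ is $\mathcal N(\lambda_0w,(1+\sigma^2)I)$. The chain rule therefore yields
$$I_\mu\Big(\frac{\lambda_0^2}{1+\sigma^2}\Big)=I(w;Y)\le I(w;X)+I(w;Y\mid X)\le\frac{R^2}2\sin^2\theta+\frac\Delta{\sigma^2}.$$

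Choose $\sigma^2=\sin\alpha/(\sin\theta\cos\phi)$. The identity $\sin\theta\cos\phi+\sin\alpha=\cos\theta\sin\phi$ gives $1+\sigma^2=\tan\phi/\tan\theta$. The same identity simplifies the last bound to
$$I_\mu(S_0)\le\frac{R^2}4\sin2\theta\tan\phi,\qquad S_0:=\frac{R^2\sin2\theta}{\sin2\phi}.$$

**Step 2: increasing the signal.** Because $\phi\le\pi/4$,
$$\sin2\psi-\sin2\theta=2\cos2\phi\,\sin2\alpha\ge0.$$
Hence $S\ge S_0$, and (F2) gives
$$I_\mu(S)\le\frac{S}{S_0}I_\mu(S_0)\le\frac{R^2}4\sin2\psi\tan\phi=:\Gamma.$$

**Step 3: from information to a moment bound for every $w$.** Set $a=\tan\psi/\tan\phi>1$, so that $a\lambda^2=S$. Define
$$P_w=\mathcal N(\lambda w,I/a),\qquad Q_w=\mathcal N(\lambda w,I),$$
and let $P$ and $Q$ be their mixtures under $\mu$. The channel $w\mapsto P_w$ has signal-to-noise ratio $S$, so $\mu$ maximizes its mutual information. By (F3), $D(P_w\|P)\le\Gamma$ for all $w\in W$.

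Fix $w$ and apply (F4) with $b=\lambda w$ and $h=dP/dP_w$. The added noise sends $P_w$ to $Q_w$ and $P$ to $Q$. Consequently $\mathbb E[h(Y)\mid Y']=(dQ/dQ_w)(Y')$. Also $\mathbb E\log h(Y)\ge-\Gamma$. Raising (F4) to the negative power $1-a$, and using $dQ/d\gamma=e^{\mathcal M}$, gives
$$\int e^{a(\lambda\langle w,x\rangle-\lambda^2/2)}\,e^{-(a-1)\mathcal M(x)}\,d\gamma(x)\le e^{(a-1)\Gamma}.\tag{7}$$

**Step 4: the uncovered part.** On $K_w\setminus C$ we have $\mathcal M(x)<\frac12R^2\cos^2\psi$. By (6), we also have $\lambda\langle w,x\rangle-\lambda^2/2\ge R^2/2-\Delta$ there. Restricting (7) to this set gives
$$\log\gamma(K_w\setminus C)\le(a-1)\Big[\Gamma+\frac a{a-1}\Delta+\frac{R^2}2\cos^2\psi\Big]-\frac{aR^2}2.$$
Now $a/(a-1)=\sin\psi\cos\phi/\sin\alpha$ and $\sin\alpha=\sin(\psi-\phi)$. Hence
$$\Gamma+\frac a{a-1}\Delta=\frac{R^2}2\sin\psi\cdot\frac{\cos\psi\sin\phi+\sin\alpha}{\cos\phi}=\frac{R^2}2\sin^2\psi.$$
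The bracket equals $R^2/2$, so $\log\gamma(K_w\setminus C)\le-R^2/2$. ∎

### A.3 Proof of Theorem 2

If $\kappa=1$, random search suffices. Otherwise $\alpha+\theta<\pi/4$. Choose $\bar\alpha>\alpha$ and $\bar\theta>\theta$ close to these angles, and then $\bar\nu>\nu$ close enough to $\nu$. This gives an admissible design with $\bar\nu\le\nu+\varepsilon/2$ and $\bar\kappa\le\kappa+\varepsilon/2$. We analyze Algorithm 1 for any fixed admissible design.

**Resources.** There are at most $J$ rounds, and $B=O(M\log(1/p))$. The algorithm uses at most
$$2JV=O\big(Mp^{-\bar\kappa}\log^2(1/p)\big)\ \text{trainings},\qquad 4Bp^{-\bar\nu}\ \text{pool members}.\tag{8}$$
These meet the stated limits for small $p$.

**The invariant.** Let $w^\circ$ satisfy (1), and let $w^*\in\mathcal W$ be within distance $p^{\bar\nu}$ of it. We show that, at the start of the round with depth $s$,
$$\gamma\big(K_{w^*}(s)\setminus C\big)\le(2s)^{\bar\nu}.\tag{9}$$
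This is trivial in the first round. Assume it for the current round and condition on the earlier batches. The current batch is independent of them.

All depths used tend to zero uniformly as $p\to0$. By (3) and (5), we therefore have $H_{w^\circ}(s^\eta)\subseteq K_{w^\circ}(s)$ for small $p$.

Rotating a halfspace about the origin through an angle $\omega$ removes Gaussian measure at most $\omega/(2\pi)$ from it. This follows by conditioning on the radius in the plane of rotation. Thus $\gamma(K_{w^\circ}(s)\setminus K_{w^*}(s))\le p^{\bar\nu}\le m$. Together with (1), (9) and $\bar\nu>\nu$, this gives, for small $p$,
$$\mathbb P\big[X\in C\cap K_{w^*}(s),\ U\le s\big]\ge\frac{cs^\nu}{\log(e/s)}-(1+2^{\bar\nu})m\ge4m.\tag{10}$$

Let $u\le1$ be maximal such that the event $\mathcal E=\{X\in C,\ U\le u\}$ has probability at most $8s$. Since $U$ is atomless, either $u=1$ or $\mathbb P[\mathcal E]=8s$. Put $g(x)=\mathbb P[\mathcal E\mid X=x]$. By (3), for small $p$,
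$$\int g\,d\gamma\le8s\le s^{\bar\nu\cos^2\bar\theta}=e^{-R^2\cos^2\bar\theta/2}.\tag{11}$$

The expected number of batch members in $C$ is at most $V$. In the first round this follows from $s>p^{\bar\kappa/\bar\nu}/2$. In later rounds, (2) gives
$$n\gamma(C)\le2Bs^{-\bar\nu}(2s)^{\bar\nu-\bar\kappa}\le V.$$

**Concentration.** A binomial variable with mean at most $y$ reaches $2y$ with probability at most $e^{-y/3}$. One with mean at least $y$ falls below $y/2$ with probability at most $e^{-y/8}$. Since $sn\ge mn\ge B$ and $V\ge B$, the following all hold except with probability $(|\mathcal W|+4)e^{-B/3}=p/J$:

1. At most $2V$ batch members lie in $C$.
2. At most $2sn$ have $U\le s$.
3. At least $2mn$ satisfy the event in (10).
4. If $u<1$, at least $4sn$ satisfy $\mathcal E$.
5. For each $w\in\mathcal W$ with $\int_{K_w(s)}g\,d\gamma<m$, fewer than $2mn$ satisfy $\mathcal E$ and lie in $K_w(s)$.

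By item 1, the trainings take place. By item 2, every trained batch member with $U\le s$ is elite. Item 3 then gives $w^*\in W$.

Every elite architecture satisfies $\mathcal E$. This is immediate if $u=1$, and follows from item 4 otherwise. By item 5, every $w\in W$ therefore has $\int_{K_w(s)}g\,d\gamma\ge m=e^{-R^2/2}$.

Together with (11), these are the hypotheses of Theorem 1. The new region misses measure at most $m=s^{\bar\nu}$ of $K_{w^*}(s)$, and hence of its subset $K_{w^*}(s/2)$. This is (9) for the next round.

With probability at least $1-p$, every round succeeds. In the last round $s=p$, and item 3 provides a trained architecture with $U\le p$. None of the smallness conditions on $p$ depends on $M$. ∎

### A.4 Proof of Theorem 3

**The tasks.** Put
$$\phi'=\min\{\alpha+\theta,\pi/4\},\qquad\theta'=\min\{\theta,\pi/4\},\qquad\psi'=2\phi'-\theta'.$$
Then $0\le\phi'-\theta'=\psi'-\phi'\le\alpha$ and $\psi'\le\pi/2$. Moreover,
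$$\sin\psi'\ge\sqrt\kappa\,\cos\theta.\tag{12}$$
If $\alpha+\theta<\pi/4$, this is an equality by (4). Otherwise $\kappa=1$ and $\sin\psi'=\cos\theta'\ge\cos\theta$.

For a unit vector $v\perp e_1$, define
$$w=\cos\phi'\,e_1+\sin\phi'\,v,\qquad b=\cos2\phi'\,e_1+\sin2\phi'\,v.$$
With $t_p=\sqrt{2\log(1/p)}$, let
$$A_v=\{x:\langle b,x\rangle\ge t_p,\ \langle v,x\rangle\ge\sqrt\kappa\,t_p\}.$$
Let $\xi$ be uniform on $(0,1)$ and independent of $X$, and set
$$F=\begin{cases}3+\langle b,X\rangle&\text{if }X\in A_v,\\2+\xi&\text{if }X\notin A_v\text{ and }\xi\le p,\\\arctan\langle e_1,X\rangle&\text{otherwise.}\end{cases}$$
This variable is atomless. Call an architecture *special* in the first two cases. Special architectures beat all others and have total probability between $p$ and $2p$. Hence $U\le p$ almost surely implies that the architecture is special.

**Their quality.** Fix $s\in(0,1)$. Put $t=\sqrt{2\log(4/s)}$ and $R=t/\cos\theta=\sqrt\nu\,t$. For $\omega\in[0,\pi/2]$, consider the quadrant
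$$O_\omega=\{x:\langle e_1,x\rangle\ge R\cos\omega,\ \langle v,x\rangle\ge R\sin\omega\}.$$
By (5) and $(1+R)^2\le8\nu\log(e/s)$,
$$\gamma(O_\omega)\ge\frac{e^{-R^2/2}}{2\pi(1+R)^2}\ge\frac{4^{-\nu}s^\nu}{16\pi\nu\log(e/s)}\ge\frac{cs^\nu}{\log(e/s)}.$$
On both $O_{\theta'}$ and $O_{\psi'}$ we have $\langle w,x\rangle\ge R\cos\alpha=\sqrt\eta\,t\ge z(s^\eta)$. It remains to show that $U\le s$ on one of these quadrants.

- Suppose $s\ge4p$. On $O_{\theta'}$ we have $\langle e_1,x\rangle\ge t$. Any better architecture is special or has a larger first coordinate. Thus $U\le2p+s/4\le s$.
- Suppose $s<4p$, so that $t>t_p$. On $O_{\psi'}$ we have $\langle b,x\rangle\ge R\cos\theta'\ge t$, and (12) gives $\langle v,x\rangle\ge\sqrt\kappa\,t$. Thus $O_{\psi'}\subseteq A_v$, and there $U\le\bar\Phi(t)\le s$.

This proves (1).

**The full profile.** The construction depends on the quality only through $\phi'$ and $\kappa$, and the verification uses $\kappa$ only in (12). Consider the task built for the angles $(0,\phi)$, and any other pair with $\alpha+\theta=\phi$. The value of $\phi'$ is the same. The other pair has no larger $\nu$, so the condition on $c$ persists.

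If $\phi\ge\pi/4$, both pairs have $\kappa=1$, so (12) holds. If $\phi<\pi/4$, the task has $\sqrt\kappa=\tan\phi$, and (12) holds because
$$\frac{\sin(2\phi-\theta)}{\cos\theta}=\sin2\phi-\cos2\phi\tan\theta\ge\sin2\phi-\cos2\phi\tan\phi=\tan\phi.$$
The same $w$ therefore satisfies (1) for all these pairs.

**Their difficulty.** Draw $v$ uniformly from the unit sphere of $e_1^\perp$, independently of the metrics $X_1,\dots,X_N$ of the pool. For large enough $C_\varepsilon$, the chi-square tail bound and a union bound give
$$\max_i|X_i|^2\le(1+\varepsilon)(M-1)$$
with probability at least $1-p$. Condition on such metrics and on the algorithm's random choices.

Run the algorithm with the reference answers $\arctan\langle e_1,X_i\rangle$. This determines at most $T$ indices, independently of $v$ and of the $\xi_i$. If none of these architectures is special, the real run is identical to the reference run and fails.

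For $v$ uniform on the unit sphere of $\mathbb R^d$, a fixed unit vector $y$ and $h\ge0$, we have $\mathbb P[\langle v,y\rangle\ge h]\le e^{-dh^2/2}$ (Ball, 1997, Lemma 2.2). Each chosen architecture is therefore special with probability at most
$$p+\exp\Big(-\frac{(M-1)\kappa t_p^2}{2|X_i|^2}\Big)\le p+p^{\kappa/(1+\varepsilon)}\le2p^{\kappa-\varepsilon}.$$
The success probability averaged over $v$ is at most $p+2Tp^{\kappa-\varepsilon}$. Some fixed $v$ satisfies the same bound. ∎

### A.5 Proof of Corollary 1

For the lower bound, fix $\varepsilon<\kappa/2$ and take $p=T^{-1/(\kappa-2\varepsilon)}$. Since $N\ge T$, we have $\log(N/p)=O(\log N)$, so Theorem 3 applies. The success probability is at most $p+2p^\varepsilon\to0$. The expected quantile is thus eventually at least $p/2$. Now let $\varepsilon\to0$.

For the upper bound, fix an enumeration of all designs with rational parameters. Give half of the budget to random search, which has expected quantile $O(1/T)$ and settles the case $\kappa=1$. Divide the other half equally among the first $\lfloor\log T\rfloor$ designs. Run each with the smallest $p=2^{-j}$, if there is one, for which its share of the budget and the pool meet (8). The runs may use the same pool. Return the best trained architecture.

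Suppose $\kappa<1$, and fix an admissible rational design. It is eventually included. Since $M=T^{o(1)}$ and $N\ge T^{\nu/\kappa}$, its target satisfies
$$p\le T^{-\min\{1/\bar\kappa,\ \nu/(\kappa\bar\nu)\}+o(1)}.$$
By Appendix A.3, its output has expected quantile at most $2p$. Admissible rational designs have $(\bar\kappa,\bar\nu)$ arbitrarily close to $(\kappa,\nu)$, which gives the bound $T^{-1/\kappa+o(1)}$. ∎
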